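\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\D}{\mathbf d}
\newcommand{\K}{\mathbf k}

\begin{document}
\title{Near-Linear Sampling of Random Hypergraphs with Arbitrary Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chodrow proved that a chain of pairwise edge reshuffles converges to the stub-labeled hypergraph configuration model, but gave no rate. The best known bound for general degrees is cubic in the number of edges. We show that a simple, degree-ordered choice of reshuffles converges in near-linear time for every degree sequence. For hypergraphs with $N$ incidences and edges of size at most $K$, the relaxation time is at most $64KN$, and the mixing time from any initial state is $N(K\log N)^{O(1)}$. For fixed $K$, the first bound has optimal order and the second is optimal up to logarithmic factors. In contrast, reshuffling uniformly chosen edges can require quadratically many steps, even when $K=2$.
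\end{abstract}
\maketitle

Polyadic data sets typically combine small edges with very uneven degrees. A paper has few authors and an email has few recipients, while one participant may appear in almost any share of the records. The configuration model of Chodrow \cite{Cho} provides a null distribution for such data by fixing the degree sequence $\D$ and the dimension sequence $\K$. Theorem 1 of \cite{Cho} shows that repeated pairwise reshuffles form an irreducible, reversible and aperiodic chain, whose equilibrium is the stub-labeled model $\mu_{\D,\K}$. It does not say how many reshuffles are needed.

In this article we show that a near-linear number suffices for every degree sequence, provided the reshuffles are chosen with the degrees in mind. Let $N$ be the sum of the degrees and $K$ the largest edge size. We construct an irreducible, reversible and aperiodic chain of reshuffles with the same equilibrium, which satisfies
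\[
t_{\rm rel}\le 64KN,\qquad
t_{\rm mix}(\varepsilon)\le C K^{39}N\log^9N+CKN\log(1/\varepsilon).
\]
Here and below, $C$ denotes an absolute constant whose value may change. No regularity, sparsity or stability of the degrees is assumed, and the edges may have different sizes. We have not tried to optimize the exponents.

\subsection*{Outline}
Section~\ref{sec:lit} surveys earlier results. Section~\ref{sec:def} defines the chain and collects the facts we cite. We bound the relaxation time in Section~\ref{sec:rel} and the mixing time in Section~\ref{sec:mix}. Section~\ref{sec:disc} discusses what remains open.

\section{Reshuffles, Swaps, and Mixing Times}\label{sec:lit}

A hypergraph with $m$ numbered edges is a binary matrix, and fixing $\D$ and $\K$ fixes its margins. In this language, the pairwise reshuffle chain is the Curveball chain \cite{Str}. It redistributes the symmetric difference of two uniformly chosen edges. Polynomial-time samplers for all margins were given in \cite{JSV,BBV}, while rapid mixing of the simple swap chain was conjectured by Kannan, Tetali and Vempala \cite{KTV}.

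The closest work to ours is that of Fu, Qin and Wang \cite{FQW}, who recently proved this conjecture. They show that the reshuffle chain has spectral gap at least $\binom m2^{-1}$ for all margins. For fixed $K$, this yields mixing time $O(m^3\log m)$. Near-linear bounds have required small degrees. Tikhomirov and Youssef \cite{TY} treat regular bipartite graphs of fixed degree. For graphs with $m$ edges and maximum degree $\Delta$, Robertson \cite{Rob} obtains $O(\Delta^2m\log m)$ when $m\ge C\Delta^8$. The linear-time sampler of Arman, Gao and Wormald \cite{AGW} needs $\Delta^4=O(N)$. Linearly scaling burn-in times for hypergraph samplers have been proposed on experimental grounds \cite{Exp}.

With uniformly chosen edges, no near-linear bound can hold for all degrees.

\begin{prop}\label{prop:slow}
Let $m\ge3$, $\K=(2,\dots,2)$ and $\D=(m-1,m-1,1,1)$. The chain of \cite[Theorem 1]{Cho} needs at least $\frac14\binom m2$ steps to come within total variation distance $1/4$ of $\mu_{\D,\K}$.
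\end{prop}
\begin{proof}
Start from the hypergraph with edges $\{1,3\}$, $\{2,4\}$ and $m-2$ copies of $\{1,2\}$. By the symmetry between nodes $3$ and $4$, it has probability at most $1/2$. A reshuffle that involves a copy of $\{1,2\}$ returns the same two node sets. The hypergraph is therefore left with probability at most $\binom m2^{-1}$ per step.
\end{proof}

Several of our methods have precedents. The gap bound uses the three-row inequality of \cite{FQW}, the reduction of Caputo \cite{Cap} on which that paper rests, and the Bochner method of \cite{BCDP}. Miao and Yin \cite{MY} recently derived log-Sobolev inequalities from spectral information under pinning, at a logarithmic cost. Lemma~\ref{lm:sparseLSI} has the same aim, but works with an extremal function, as in \cite{SY}. We also use switchings \cite{McK}, a recursive coupling in the style of \cite{CZ}, a two-scale estimate in the style of \cite{LY}, and block factorization of entropy \cite{CP}.

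\section{A Degree-Ordered Chain}\label{sec:def}

Number the nodes so that $d_1\ge\dots\ge d_n\ge1$, let $1\le k_e\le K\le N$, and assume $N\ge 3$. Let $\Omega\neq\emptyset$ be the set of lists $x=(\Delta_1,\dots,\Delta_m)$ of node sets with sizes $\K$ and degrees $\D$, and let $\pi$ be uniform on $\Omega$. Every list has the same number of stub-labelings, and every stub-labeled hypergraph has the same number of size-respecting edge numberings. Forgetting the numbering therefore carries $\pi$ to $\mu_{\D,\K}$, so it suffices to sample from $\pi$. Put
\[
T_u=\sum_{v\ge u}d_v,\qquad S_{uv}(x)=\{e:\ \Delta_e\text{ contains exactly one of }u,v\}.
\]
A \emph{$(u,v)$-swap} exchanges $u$ and $v$ between an edge containing only the first and an edge containing only the second. It is one of the outcomes of a pairwise reshuffle.

\begin{dfn}[Degree-Ordered Chain]
The chain $Q$ holds with probability $1/2$. Otherwise it proceeds as follows.
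\begin{enumerate}
\item Choose a node $u$ with probability $d_u/N$.
\item Choose uniformly one of the $T_u$ pairs $(v,e')$ with $v\ge u$ and $v\in\Delta_{e'}$. Hold if $u\in\Delta_{e'}$.
\item Choose $e$ uniformly from $S_{uv}$. If $u\in\Delta_e$, exchange $u$ and $v$ between $e$ and $e'$.
\end{enumerate}
\end{dfn}

For $u<v$, let $L_{uv}g(x)=|S_{uv}|^{-1}\sum_{x'}(g(x)-g(x'))$, where $x'$ runs over the results of $(u,v)$-swaps. An empty sum gives zero.

\begin{lm}\label{lm:basic}
We have $Q=\Id-L/(2N)$, where $L=\sum_{u<v}(d_u/T_u)L_{uv}$. The chain is irreducible, aperiodic and reversible with respect to $\pi$, and its spectrum is nonnegative. After $O(N)$ preprocessing, each step takes expected time $O(K)$.
\end{lm}
\begin{proof}
A given $(u,v)$-swap has probability $d_u/(2NT_u|S_{uv}|)$ and does not change $S_{uv}$. Hence $Q$ is symmetric and has the stated form. It is lazy, and swaps connect $\Omega$ by Ryser's theorem \cite{Rys}.

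Store the incidences in an array sorted by node. Perform step (3) by rejection among the $d_u+d_v$ incidences of $u$ and $v$. Suppose that $b$ edges contain $v$ but not $u$. Given $u$ and $v$, the expected number of trials is $\frac b{d_v}\cdot\frac{d_u+d_v}{d_u-d_v+2b}\le1$, and each trial costs $O(K)$.
\end{proof}

Inner products are taken with respect to the measure under discussion. We write $\Ent f=\E f\log f-\E f\log\E f$, and $\KL$ for relative entropy. For a node set $B$, a \emph{$B$-fiber} is a class of lists with the same traces $\Delta_e\setminus B$. Let $P_B$ average over $B$-fibers, let $h_B=\Id-P_B$, and let $\Ent_Bf$ be the mean entropy of $f$ within a $B$-fiber. If $B$ and $B'$ are disjoint, then $P_B$ and $P_{B'}$ commute, because the two sets of nodes are resampled independently.

We use the following known results.
\begin{enumerate}
\item[(F1)] For distinct nodes $u,v,w$, every nonzero eigenvalue of $h_{uv}+h_{uw}+h_{vw}$ is at least $1$. This is \cite[Theorem 5.1]{FQW}, with nodes as rows.
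\item[(F2)] We have $h_{uv}\le L_{uv}$. On a fiber with $|S_{uv}|=s$, the operator $L_{uv}$ is the Bernoulli--Laplace generator, with eigenvalues $i(s-i+1)/s$ for integers $0\le i\le s/2$ \cite{DS}.
\item[(F3)] The elementary symmetric polynomials $\sigma_i$ are real stable. Products, derivatives, positive rescalings and multiaffine parts of real stable polynomials are real stable or zero \cite{COSW}.
\item[(F4)] Let $\omega$ be a law on $b$-sets with real stable generating polynomial. Its down-up walk deletes a uniform element and then adds one with probability proportional to $\omega$. The Dirichlet form $\mathcal E$ of this walk satisfies $\Ent f\le b\,\mathcal E(f,\log f)$ \cite{BH,CGM}. Consequently $\Var g\le 2b\,\mathcal E(g,g)$. By \cite{STY}, also $\Ent g^2\le Cb\log(2/p)\,\mathcal E(g,g)$, where $p$ is the smallest positive off-diagonal transition probability.
\item[(F5)] We have $\Var\sqrt f\le\Ent f$ and $\Ent g^2\le\Ent (g-\E g)^2+2\Var g$ \cite{Rot}.
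\item[(F6)] If a reversible chain $Q$ has nonnegative spectrum and $\Ent g^2\le\alpha\ip g{(\Id-Q)g}$ for all $g$, then $t_{\rm mix}(\varepsilon)\le C\alpha\log\log(e^2/\pi_{\min})+Ct_{\rm rel}\log(1/\varepsilon)$ for $\varepsilon\le1/2$ \cite{DSC}.
\end{enumerate}

\section{Relaxation}\label{sec:rel}

\subsection{Sparse Systems}
We first study nodes whose degrees are small compared with their total.

\begin{dfn}[System]
Fix an integer $D\ge1$. A \emph{system} consists of $t$ slots, grouped into edges of at most $K$ slots, and $t$ stubs, colored so that no color is used more than $D$ times. A bijection from slots to stubs is \emph{valid} if no edge receives a color twice. The law of the system is uniform on valid bijections.
\end{dfn}

Conditioning on the contents of some edges leaves a smaller system, which we call \emph{residual}. A \emph{recoloring} changes the color of one stub and respects the bound $D$. Two systems on the same edges whose color multisets differ in $j$ stubs are linked by $j$ recolorings, up to renaming stubs.

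\begin{lm}\label{lm:elem}
Let $t\ge8KD$.
\begin{enumerate}
\item[(a)] Given the contents of at most $K$ slots, any other slot holds any given stub with probability at most $2/t$.
\item[(b)] A recoloring invalidates at most a fraction $2KD/t$ of the valid bijections. In particular, it changes their number by a factor of at most $4/3$, and valid bijections exist.
\end{enumerate}
\end{lm}
\begin{proof}
Suppose that slot $i$ holds stub $\xi$. At most $KD$ slots hold a color present in the edge of $i$, and at most $KD$ slots lie in an edge containing the color of $\xi$. So there are at least $t-2KD-K\ge t/2$ valid exchanges of $i$ with an unprescribed slot. The position of $\xi$ identifies the exchange, which proves (a).

For (b), condition on the slot of the recolored stub. Apply (a) to the other slots of its edge and the stubs of its new color. Existence follows by starting with all colors distinct.
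\end{proof}

For a pair $p$ of slots, let $x^p$ be $x$ with their contents exchanged. Put $\nabla_pg(x)=g(x)-g(x^p)$ if $x^p$ is valid, and $\nabla_pg(x)=0$ otherwise. Then $A=\sum_p\nabla_p$ is symmetric and $\ip g{Ag}=\frac12\sum_p\|\nabla_pg\|^2$. Exchanges within an edge or within a color are always valid. By Ryser's theorem, the kernel of $A$ therefore consists of the constants. For disjoint $p,p'$, let $G_{pp'}$ be the event that $x^p$, $x^{p'}$ and $x^{pp'}$ are all valid.

\begin{lm}\label{lm:bochner}
In any system with $t\ge 8KD$,
\[
\|Ag\|^2\ge(t-16KD)\ip g{Ag}+\frac14\sum_{p\cap p'=\emptyset}\E\big[(\nabla_{p'}\nabla_pg)^2;\,G_{pp'}\big],
\]
where the sum is over ordered pairs $(p,p')$.
\end{lm}
\begin{proof}
Let $q=\sum_p\|\nabla_pg\|^2$. Expand $\|Ag\|^2=q+\sum_{p\ne p'}\E[\nabla_pg\,\nabla_{p'}g]$.

First let $p,p'$ be disjoint. On $G_{pp'}$, the sum of $\nabla_pg\,\nabla_{p'}g$ over $x,x^p,x^{p'},x^{pp'}$ equals $(\nabla_{p'}\nabla_pg)^2$. This gives the last term in the statement. Off $G_{pp'}$, the product vanishes unless $x^p$ and $x^{p'}$ are valid and $x^{pp'}$ is not. In that case a slot of $p$ and a slot of $p'$ lie in one edge and receive the same color. Given $x$ and $p$, at most $2KD$ pairs $p'$ do this. Since $ab\ge-(a^2+b^2)/2$, these terms total at least $-2KDq$.

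The remaining pairs $p,p'$ span three slots. Call a triple of slots good at $x$ if all six rearrangements of its contents are valid. On these six states, the sum of the three operators $\nabla_p$ is the Laplacian of $K_{3,3}$, with eigenvalues $0,3,6$. Summed over the six states, the cross terms are therefore at least $\frac12\sum_p(\nabla_pg)^2$, where $p$ runs over the three pairs. For a bad triple, the cross terms at $x$ are at least $-\sum_p(\nabla_pg)^2$.

Fix $x$ and $p$ with $x^p$ valid. A third slot makes a good triple unless its color occurs in an edge meeting $p$, or its edge contains a color held by $p$. This excludes at most $4KD$ slots. Altogether, the coefficient of $q$ is at least
\[
1-2KD+\tfrac12(t-2-4KD)-4KD=\tfrac12(t-16KD).\qedhere
\]
\end{proof}

Now let $\Lambda=\{w,\dots,n\}$. Each $\Lambda$-fiber is the image of a system with $t=T_w$ and $D=d_w$, and all its elements have equally many preimages. Let $L_\Lambda$ consist of the terms of $L$ with $u,v\in\Lambda$. Since $|S_{uv}|\le2d_u$ and $T_u\le T_w$ for these terms, every function $g$ on the fiber satisfies
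\begin{equation}\label{eq:AL}
\ip g{Ag}=\sum_{w\le u<v}\ip g{|S_{uv}|L_{uv}g}\le2T_w\ip g{L_\Lambda g}.
\end{equation}
If $T_w\ge32Kd_w$, Lemma~\ref{lm:bochner} shows that $A$ has spectral gap at least $T_w/2$. Hence
\begin{equation}\label{eq:sparsegap}
h_\Lambda\le4L_\Lambda.
\end{equation}

\subsection{Arbitrary Degrees}
The next lemma lets us treat a set of nodes as one block at no cost.

\begin{lm}\label{lm:block}
For every node set $\Lambda$ and every $g$,
\[
\Var g\le\|h_\Lambda g\|^2+\sum_{\{u,v\}\not\subseteq\Lambda}\|h_{uv}g\|^2.
\]
\end{lm}
\begin{proof}
Put $J_B=\sum_{\{u,v\}\subseteq B}h_{uv}$ and $J=J_{\{1,\dots,n\}}$. As in \cite{Cap,FQW},
\[
J_B^2-J_B=\sum_{\tau\subseteq B,\ |\tau|=3}(J_\tau^2-J_\tau)+\sum h_{uv}h_{u'v'},
\]
where the last sum is over ordered choices of two disjoint pairs in $B$. Every term is positive semidefinite, by (F1) and commutation. Dropping the terms not contained in $\Lambda$ gives
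\begin{equation}\label{eq:J}
J^2\ge J_\Lambda^2+\sum_{\{u,v\}\not\subseteq\Lambda}h_{uv}.
\end{equation}
The kernel of $J$ consists of the constants, so $g-\E g=J\phi$ for some $\phi$. Since $h_\Lambda J_\Lambda=J_\Lambda$,
\[
\Var g=\ip{h_\Lambda g}{J_\Lambda\phi}+\sum_{\{u,v\}\not\subseteq\Lambda}\ip{h_{uv}g}{h_{uv}\phi}.
\]
Apply Cauchy--Schwarz, then \eqref{eq:J} and $\|J\phi\|^2=\Var g$.
\end{proof}

\begin{thm}\label{thm:rel}
For all configurable $\D$ and $\K$, we have $\Var g\le32K\ip g{Lg}$. The degree-ordered chain thus has relaxation time at most $64KN$.
\end{thm}
\begin{proof}
Let $w$ be the first node with $T_w\ge32Kd_w$, and let $\Lambda=\{w,\dots,n\}$. Take $\Lambda=\emptyset$ if there is no such node. For $u\notin\Lambda$ and $v>u$, (F2) gives $h_{uv}\le32K(d_u/T_u)L_{uv}$. Combine this with \eqref{eq:sparsegap} and Lemma~\ref{lm:block}.
\end{proof}

\section{Mixing}\label{sec:mix}

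A spectral gap alone would leave a factor $\log|\Omega|$ in the mixing time. We remove this factor by proving a log-Sobolev inequality.

Put $M=1280K^5$. Let $R+1$ be the first node $w$ with $T_w\ge Md_w$, and take $R=n$ if there is none. The nodes $1,\dots,R$ are \emph{heavy}, and those in $\Lambda=\{R+1,\dots,n\}$ are \emph{light}. For heavy $u$ we have $T_{u+1}<(1-1/M)T_u$, so
\begin{equation}\label{eq:R}
d_u/T_u>1/M\quad(u\le R),\qquad R\le M\log N+1.
\end{equation}
When $\Lambda\neq\emptyset$, write $T=T_{R+1}$ and $D=d_{R+1}$, so that $T\ge MD$. Write $r_e=|\Delta_e\cap\Lambda|$. Let $\mathcal N(r)$ be the number of ways to place the light nodes, with their given degrees, in edges of sizes $r=(r_e)$. By Lemma~\ref{lm:elem}, $\mathcal N(r)>0$ whenever $0\le r_e\le K$ and $\sum_e r_e=T$.

\subsection{Light Nodes}
In this subsection $\Lambda\ne\emptyset$.

\begin{lm}\label{lm:sparseLSI}
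Every system with $T$ slots satisfies $\Ent g^2\le CK(\log N/T)\ip g{Ag}$. Consequently, on $\Omega$ we have $\Ent_\Lambda g^2\le CK\log N\,\ip g{Lg}$.
\end{lm}
\begin{proof}
Put $\beta=2K\log(2T)$ and $\alpha=4(\beta+3+4K\log T)/T$. The \emph{defect} of a system is the maximum of $\Ent g^2-\alpha\ip g{Ag}$ over $\|g\|=1$. It lies in $[0,T\log T]$ if the system has at most $T$ slots. Let $\delta_j$ be the largest defect of a system with between $T-2Kj$ and $T$ slots. We claim that
\begin{equation}\label{eq:defect}
\delta_j\le\max\{0,\ \delta_{j+1}-4K\log T\}\qquad(0\le j\le T/4K).
\end{equation}
Iterating this gives $\delta_0=0$, which is the first assertion. The second then follows from \eqref{eq:AL}.

Take a system counted by $\delta_j$, with defect $\delta>0$. It has $t\ge T/2$ slots, so $t-16KD\ge T/4$. Let $g\ge0$ be a maximizer. It is not constant, and the first-order condition reads $\alpha Ag+\delta g=g\log g^2$. Pair this identity with $Ag$. For $0\le b\le a$, the mean value theorem gives $a\log a^2-b\log b^2\le(a-b)(2+\log a^2)$. Hence
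\begin{equation}\label{eq:EL}
\alpha\|Ag\|^2+\delta\ip g{Ag}\le\frac12\sum_p\E\big[(\nabla_pg)^2(2+\log\gamma_p)\big],
\end{equation}
where $\gamma_p(x)=g(x)^2+g(x^p)^2$.

Fix $p$, and condition on the contents of the one or two edges meeting $p$. These contents determine whether $x^p$ is valid, and we need only consider the case in which it is. There are at most $T^{2K}$ possible contents. Their residual systems differ by at most $2K$ recolorings, so each has probability at least $e^{-\beta}$ by Lemma~\ref{lm:elem}(b). The conditional mean of $\gamma_p$ is thus at most $2e^\beta$. Write $v=\nabla_pg$, and use primes for the residual system. The variational formula for entropy gives
\[
\E'[v^2\log\gamma_p]\le\Ent'v^2+(\beta+1)\E'v^2
\le\frac\alpha2\sum_{p'}\E'(\nabla_{p'}v)^2+(\delta_{j+1}+\beta+1)\E'v^2.
\]
Here $p'$ lies in the other edges, so $G_{pp'}$ holds whenever $x^{p'}$ is valid. Substitute this into \eqref{eq:EL}, and bound $\|Ag\|^2$ from below by Lemma~\ref{lm:bochner}. The second derivatives cancel, leaving
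\[
(\alpha T/4+\delta)\ip g{Ag}\le(\delta_{j+1}+\beta+3)\ip g{Ag}.
\]
Since $\ip g{Ag}>0$, this proves \eqref{eq:defect}.
\end{proof}

We next show that $\mathcal N(r)$ is close to a product. The \emph{profile} of $r$ is $a=(a_1,\dots,a_K)$, where $a_j=\#\{e:r_e=j\}$. Put $H(a,a')=\sum_j(\sqrt{a_j}-\sqrt{a_j'})^2$.

\begin{lm}\label{lm:product}
Let $a^0$ be a profile with $\sum_jja_j^0=T$. There are $\theta_0,\dots,\theta_K\in[-\frac12,0]$ and a function $W$ such that, for all $r$ with $0\le r_e\le K$ and $\sum_e r_e=T$,
\[
\mathcal N(r)\propto e^{W(a)}\prod_e\frac{e^{\theta_{r_e}}}{r_e!},\qquad |W(a)|\le\tfrac14H(a,a^0).
\]
\end{lm}
\begin{proof}
Let $I$ be a set of at most $K$ singleton edges, and let $\mathcal A_I$ be the event that they receive distinct colors. Let $\iota_j$ be the largest change in $\P(\mathcal A_I)$ caused by a recoloring, over systems that contain $I$ and have between $T-2Kj$ and $T$ slots.

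Suppose that $j\le T/4K$ and that stub $\xi$ is recolored. Let $Y$ and $Y'$ record the edge holding $\xi$, together with its contents, under the two laws. By Lemma~\ref{lm:elem}(b), they can be coupled to differ with probability at most $4K/M$. By part (a), one of their two edges belongs to $I$ with probability at most $8K/T$. Outside this event there are two cases. If $Y=Y'$, the residual systems agree. If $Y\ne Y'$, condition in both systems on the contents of both edges. The residual systems then have the same edges and differ by at most $2K$ recolorings. Hence
\[
\iota_j\le\frac{8K}T+\frac{8K^2}M\iota_{j+1}\le\frac{8K}T+\frac{\iota_{j+1}}2,
\qquad\text{so}\qquad
\iota_1\le\frac{16K}T+2^{-\lfloor T/4K\rfloor}\le\frac{20K}T.
\]

Now take a system with $T$ slots, and a second such set $I'$ disjoint from $I$. Merging $I'$ into one edge amounts to conditioning on $\mathcal A_{I'}$, which fails with probability at most $K^2/M$ by Lemma~\ref{lm:elem}(a). Any two contents of $I'$ leave residual systems within $K$ recolorings of each other. The merge therefore changes $\P(\mathcal A_I)$ by at most $\eta=20K^4/(MT)$.

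Color the stubs by the light nodes. Let $\psi(a)$ be the probability that a uniform bijection is valid when the edges have profile $a$. Then $\mathcal N(r)\propto\psi(a)/\prod_er_e!$. If $a_1\ge j$, let $\rho_j(a)=\P(\mathcal A_I)$ for $|I|=j$. We have $\rho_j(a)\ge1-K^2/M$, and merging $j$ singletons multiplies $\psi$ by $\rho_j(a)$. Obtain a profile $a^*$ with $a_1^*\ge K$ by splitting at most $K$ edges of $a^0$ into singletons. Put $\theta_0=\theta_1=0$ and $\theta_j=\log\rho_j(a^*)$ for $j\ge2$.

We can pass from $a^0$ to $a$ in $s=\sum_{j\ge2}|a_j-a_j^0|$ operations, first splitting edges into singletons and then merging singletons into edges. Each operation multiplies $\psi$ by some $\rho_j(a')^{\pm1}$. In the same way, $a'$ is linked to $a^*$ by at most $s+K$ operations, which leave $j$ of the singletons untouched. Thus $|\log\rho_j(a')-\theta_j|\le2(s+K)\eta$. It follows that
\[
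W(a):=\log\frac{\psi(a)}{\psi(a^0)}-\sum_j\theta_j(a_j-a_j^0)
\quad\text{satisfies}\quad|W(a)|\le2s(s+K)\eta\le4Ks^2\eta.
\]
Cauchy--Schwarz gives $s^2\le4T\,H(a,a^0)$, and $16KT\eta=1/4$.
\end{proof}

\subsection{Adding One Heavy Node}
We need a consequence of (F4). Let $\omega$ be a positive law on the $b$-subsets of a set of size $b+c\le N$, with real stable generating polynomial. Suppose that $\omega(U')\le\Gamma\omega(U)$ whenever $U$ and $U'$ differ by one exchange, where $\Gamma\le 2N$. The down-up transition probabilities between such sets lie between $1/(b\Gamma(c+1))$ and $\Gamma/(b(c+1))$. Therefore
\begin{equation}\label{eq:exchange}
\Ent_\omega g^2\le\frac{C\Gamma\log N}c\sum_{U\sim U'}\omega(U)\big(g(U)-g(U')\big)^2,
\end{equation}
where the sum is over ordered pairs of such sets. Taking $\omega$ uniform and $b\le c$ gives
\begin{equation}\label{eq:pair}
\Ent_{\{u,v\}}g^2\le C\log N\,\ip g{L_{uv}g}.
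\end{equation}

\begin{lm}\label{lm:plus}
Suppose that $1\le R<n$, and let $\Lambda^+=\{R\}\cup\Lambda$. Then $\Ent_{\Lambda^+}g^2\le CK^6\log^3N\,\ip g{Lg}$.
\end{lm}
\begin{proof}
Work within one $\Lambda^+$-fiber, with $g\ge0$. Let $j_e=|\Delta_e\cap\Lambda^+|$, and ignore edges with $j_e=0$. Let $U$ be the set of remaining edges that do not contain $R$. Its size $b$ is fixed, its complement has size $d_R$, and its law is $\omega(U)\propto\mathcal N(j-\mathbf1+\mathbf1_U)$. With $\bar g(U)^2=\E[g^2\mid U]$, the chain rule reads
\begin{equation}\label{eq:chain}
\Ent_{\Lambda^+}g^2=\Ent_\Lambda g^2+\Ent_\omega\bar g^2.
\end{equation}

The polynomial $\prod_{v\in\Lambda}\sigma_{d_v}(z)=\sum_r\mathcal N(r)z^r$, in variables indexed by the edges, is real stable. Differentiate it $j_e-1$ times in each $z_e$, take the multiaffine part, and replace $z_e$ by $z_e/j_e$. The result is a multiple of the generating polynomial of $\omega$, which is therefore stable by (F3).

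Let $e\in U$, $e'\notin U$ and $U'=U-e+e'$. Let $O_{ee'}$ count the light nodes shared by $e$ and $e'$. The number of swaps leading from a state with set $U$ to a state with set $U'$ is $\varphi_{ee'}=r_e-O_{ee'}$. By Lemma~\ref{lm:elem}(a), $\E[\varphi_{ee'}\mid U]\in[\frac12,K]$. Since swaps can be reversed,
\[
c(U,U'):=\omega(U)\E[\varphi_{ee'}\mid U]
\]
is symmetric in $U$ and $U'$. So \eqref{eq:exchange} applies with $\Gamma=2K$, and gives
\begin{equation}\label{eq:marg}
\Ent_\omega\bar g^2\le\frac{CK\log N}{d_R}\sum_{U\sim U'}c(U,U')\big(\bar g(U)-\bar g(U')\big)^2.
\end{equation}

Put $\tilde c(U,U')=\omega(U)\E[\varphi_{ee'}g^2\mid U]$. Its square root is the $\ell^2$ norm of $\sqrt\pi g$ over the swaps from $U$ to $U'$. The triangle inequality and \eqref{eq:R} give
\begin{equation}\label{eq:flux}
\sum_{U\sim U'}\Big(\sqrt{\tilde c(U,U')}-\sqrt{\tilde c(U',U)}\Big)^2
\le2\sum_{v\in\Lambda}\ip g{|S_{Rv}|L_{Rv}g}\le4Md_R\ip g{Lg}.
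\end{equation}

It remains to compare $\tilde c$ with $c\bar g^2$. Fix $U$ with $\bar g(U)>0$; both quantities vanish otherwise. Let $\pi_U$ be the conditional law given $U$, and let $\nu_U=g^2\pi_U/\bar g(U)^2$. For $e\in U$ and $e'\notin U$, put $\zeta_{ee'}=\E_{\nu_U}O_{ee'}-\E_{\pi_U}O_{ee'}$. Since $\E_{\pi_U}\varphi_{ee'}\ge\frac12$,
\begin{equation}\label{eq:error}
\Big(\sqrt{\tilde c(U,U')}-\sqrt{c(U,U')}\,\bar g(U)\Big)^2\le2\omega(U)\bar g(U)^2\zeta_{ee'}^2.
\end{equation}

Let $F=\sum\zeta_{ee'}O_{ee'}$, so that $\E_{\nu_U}F-\E_{\pi_U}F=\|\zeta\|^2$. Let $s_e$ be the sum of the squares of those entries of $\zeta$ that involve $e$. An exchange of light nodes between $e_1$ and $e_2$ changes at most $4D$ overlaps, each by at most one and each involving exactly one of $e_1,e_2$. Thus $(\nabla_pF)^2\le4D(s_{e_1}+s_{e_2})$, and $\sum_p(\nabla_pF)^2\le8KDT\|\zeta\|^2$. Lemma~\ref{lm:sparseLSI} and Herbst's argument give, for $\lambda>0$,
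\[
\log\E_{\pi_U}e^{\lambda(F-\E_{\pi_U}F)}\le C\lambda^2K^2D\log N\,\|\zeta\|^2.
\]
The variational formula for entropy now yields $\|\zeta\|^2\le CK^2D\log N\,\KL(\nu_U\|\pi_U)$. The sum of \eqref{eq:error} over all $U\sim U'$ is therefore at most $CK^2D\log N\,\Ent_\Lambda g^2$.

Combine this with \eqref{eq:marg}, \eqref{eq:flux} and $D\le d_R$ to obtain
\[
\Ent_\omega\bar g^2\le CKM\log N\,\ip g{Lg}+CK^3\log^2N\,\Ent_\Lambda g^2.
\]
Average over fibers, and apply \eqref{eq:chain} and Lemma~\ref{lm:sparseLSI}.
\end{proof}

\subsection{Heavy Nodes}
There are few heavy nodes. We can therefore compare their law with one in which the edges are independent, at a polylogarithmic additive cost in entropy. We begin with a single edge.

Let $\theta_0,\dots,\theta_K\in[-\frac12,0]$. Let $y_1,\dots,y_R$ and $\lambda$ be positive numbers with
\begin{equation}\label{eq:fug}
\frac1{m+1}\le\frac{y_{u+1}}{y_u}\le1,\qquad\frac1{2m}\le\frac\lambda{y_R}\le2KM.
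\end{equation}
For $k\le K$, define a law on sets $S\subseteq\{1,\dots,R\}$ of size at most $k$ by
\[
\mu_k(S)\propto\frac{\lambda^re^{\theta_r}}{r!}\prod_{u\in S}y_u,\qquad r=k-|S|.
\]
For $u<R$, let the partition $\mathcal P_u$ identify two sets that differ by transposing $u$ and $u+1$. Let $\mathcal P_R$ identify two sets that differ only in the presence of $R$.

\begin{lm}\label{lm:edge}
With $\Theta=CK^3MR^4\log N$, every $f\ge0$ satisfies
\[
\Ent_{\mu_k}f\le\Theta\sum_{u=1}^R\E\Ent(f\mid\mathcal P_u).
\]
\end{lm}
\begin{proof}
Add $K^2$ extra sites of weight $\lambda/K^2$, and choose a $k$-set of sites with probability proportional to the product of its weights. Since $r!\binom{K^2}rK^{-2r}\in[\frac12,1]$, its trace on $\{1,\dots,R\}$ has law $\mu_k$ up to bounded factors. By the variance bound in (F4),
\[
\Var g\le CK\sum_S\sum_{a<b}\mu_k(S)\big(g(S)-g(S-b+a)\big)^2.
\]
Here $a\notin S$, and either $b\in S$ or $b=R+1$. The latter case stands for an extra site. It is allowed when $|S|<k$, and leads to $S+a$.

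For $b\le R$, perform the move by the transpositions $(b-1,b),\dots,(a,a+1),\dots,(b-1,b)$. At each stage the moving element is at some site $u$, and the contents of an interval $[u',b-1]$ with $u'\ge u$ are shifted right by one. Relative to $S$, the weight is at least
\[
\frac{y_u}{y_b}\prod_{c=u'}^{b-1}\frac{y_{c+1}}{y_c}=\frac{y_u}{y_{u'}}\ge1.
\]
For $b=R+1$ and $R\notin S$, insert $R$ and then move it to $a$. For $b=R+1$ and $R\in S$, move $R$ to $a$ and then insert $R$. The insertion multiplies the weight by at least $1/(4KM)$.

Each path has length at most $2R$. Given $a$ and $b$, each step lies on boundedly many paths. Cauchy--Schwarz therefore gives
\[
\Var g\le CK^2MR^3\sum_u\E\Var(g\mid\mathcal P_u).
\]
By \eqref{eq:fug}, $\log(1/\min\mu_k)\le CKR\log N$. The second part of (F5) then gives $\Ent f\le CKR\log N\,\Var\sqrt f$. Take $g=\sqrt f$, and apply the first part of (F5) within each class.
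\end{proof}

The next lemma absorbs the error $W$ of Lemma~\ref{lm:product}.

\begin{lm}\label{lm:compare}
Let $\mu$ be a product law on the states of the $m$ edges, where the state of $e$ determines $r_e\in\{0,\dots,K\}$. Let $\pi'\propto\mu\,e^{W(a)}\mathbf1_{\mathcal B}$, where $|W(a)|\le\frac14H(a,a^0)$ on the event $\mathcal B$. If $\nu\ll\mu$ is supported on $\mathcal B\cap\{a=a^0\}$, then
\[
\frac12\KL(\nu\|\mu)-\frac32\log\frac{(m+1)^K}{\mu(\mathcal B)}\le\KL(\nu\|\pi')\le\frac32\KL(\nu\|\mu)+K\log(m+1).
\]
\end{lm}
\begin{proof}
Let $\bar a$ be the mean profile under $\mu$. For $z_j>0$, independence gives $\E\prod_j z_j^{a_j}\le\exp\sum_j\bar a_j(z_j-1)$. Markov's inequality and $x\log x-x+1\ge(\sqrt x-1)^2$ then give $\mu(a)\le e^{-H(a,\bar a)}$.

Put $\mathcal D=\KL(\nu\|\mu)\ge-\log\mu(a^0)$. Since $H(a,a^0)\le2H(a,\bar a)+2H(a^0,\bar a)$,
\[
|W(a)|\le\tfrac12\log(1/\mu(a))+\tfrac12\mathcal D.
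\]
Also $\KL(\nu\|\pi')=\mathcal D+\log\E_\mu[e^W;\mathcal B]$, because $W(a^0)=0$. There are at most $(m+1)^K$ profiles. Summing over them gives the upper bound. For the lower bound, keep one profile $a$ with $\mu(\mathcal B\cap\{a\})\ge\mu(\mathcal B)/(m+1)^K$.
\end{proof}

\begin{prop}\label{prop:defect}
Suppose that $R\ge1$. Every density $f$ with respect to $\pi$ satisfies
\[
\Ent f\le C\Theta\Big(\sum_{u<R}\Ent_{\{u,u+1\}}f+\Ent_{\Lambda^+}f+R(R+K)\log N\Big).
\]
The term $\Ent_{\Lambda^+}f$ is omitted if $\Lambda=\emptyset$.
\end{prop}
\begin{proof}
We treat the case $\Lambda\ne\emptyset$. Otherwise the same proof applies, here and in Lemma~\ref{lm:edge}, with $r\equiv0$, $W\equiv0$, and the extra sites and $\mathcal P_R$ omitted.

Let $Z$ record the numbers $|S_{u,u+1}|$ for $u<R$, the profile of $(r_e)$, and the profile of the sizes $j_e=|\Delta_e\cap\Lambda^+|$. It takes at most $(m+1)^{R+2K}$ values. Suppose first that $Z$ is constant on the support of $\nu=f\pi$. Let $a^0$ be the profile of $(r_e)$ there, and take $\theta$ and $W$ from Lemma~\ref{lm:product}.

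We choose $y$ and $\lambda$ from $Z$. For $u<R$, let $b_u$ edges contain $u+1$ but not $u$, and let $c_u$ edges contain $u$ but not $u+1$. Both numbers are determined by $Z$, since $c_u-b_u=d_u-d_{u+1}\ge0$. Put $y_1=1$ and $y_{u+1}/y_u=(b_u+1)/(c_u+1)$.

Next, let $b=\#\{e:j_e\ge1\}-d_R$, so that $0\le b\le T$. For $j_e\ge1$, put $o_e=e^{\theta_{j_e}-\theta_{j_e-1}}/j_e\in[\frac1{2K},2]$. Set $\lambda/y_R=\sigma_b(o)/\sigma_{b+1}(o)$. The ratio $(b+1)\sigma_{b+1}(o)/\sigma_b(o)$ is an average of sums of $d_R$ of the numbers $o_e$. Since $b+1\le T_R<Md_R$, the conditions \eqref{eq:fug} hold.

Let $\bar\nu$ and $\bar\pi$ be the laws of the heavy traces $S_e=\Delta_e\setminus\Lambda$, and let $\mu=\bigotimes_e\mu_{k_e}$. Let $\mathcal B$ be the event that the heavy nodes have the correct degrees. Lemma~\ref{lm:product} says that $\bar\pi\propto\mu\,e^W\mathbf1_{\mathcal B}$. By the chain rule and Lemma~\ref{lm:compare},
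\begin{equation}\label{eq:step1}
\Ent f=\Ent_\Lambda f+\KL(\bar\nu\|\bar\pi)\le\Ent_{\Lambda^+}f+\tfrac32\KL(\bar\nu\|\mu)+K\log(m+1).
\end{equation}

Let $Y_u$ list the $\mathcal P_u$-classes of all the $S_e$, and put
\[
\mathcal D_u=\E_{\bar\nu}\KL\big(\bar\nu(\cdot\mid Y_u)\,\|\,\mu(\cdot\mid Y_u)\big).
\]
Expand $\KL(\bar\nu\|\mu)$ over the edges by the chain rule, and apply Lemma~\ref{lm:edge} to each term. In the term for $e$ and $u$, condition additionally on all of $Y_u$. This does not change the reference law of $S_e$, so by convexity it can only increase the term. Recombining over $e$ gives
\begin{equation}\label{eq:step2}
\KL(\bar\nu\|\mu)\le\Theta\sum_{u=1}^R\mathcal D_u.
\end{equation}

Let $u<R$. Under $\mu(\cdot\mid Y_u)$, the number of edges containing $u+1$ but not $u$ is binomial, and our choice of $y$ makes $b_u$ a mode. Thus $\mu(\mathcal B\mid Y_u)\ge1/(m+1)$. Conditioned on $\mathcal B$, the law is uniform. Conditioning additionally on the light traces gives
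\[
\mathcal D_u\le\Ent_{\{u,u+1\}}f+\log(m+1).
\]

Under $\mu(\cdot\mid Y_R)$, each edge with $j_e\ge1$ independently omits $R$ with odds $\lambda o_e/y_R$. The number of omissions has a log-concave law, which gives equal mass to $b$ and $b+1$. So $b$ is a mode, and $\mu(\mathcal B\mid Y_R)\ge1/(m+1)$. The lower bound in Lemma~\ref{lm:compare}, followed by data processing, gives
\[
\mathcal D_R\le2\Ent_{\Lambda^+}f+3(K+1)\log(m+1).
\]
Together with \eqref{eq:step1} and \eqref{eq:step2}, these bounds prove the proposition when $Z$ is constant.

In general, write $f=\sum_zp_zf_z$, where $f_z$ is the density of $\nu$ given $Z=z$. Convexity gives $\Ent f\le\sum_zp_z\Ent f_z$. For any node set $B$, the difference $\sum_zp_z\Ent_Bf_z-\Ent_Bf$ is the Shannon entropy under $\nu$ of $Z$ given the $B$-fiber. It is at most $(R+2K)\log(m+1)$, and we incur it for at most $R$ sets $B$.
\end{proof}

\begin{thm}\label{thm:mix}
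For all configurable $\D$ and $\K$,
\[
\Ent g^2\le CK^{39}\log^8N\,\ip g{Lg}.
\]
Let $0<\varepsilon\le1/2$. From any initial state, the hypergraph produced by the degree-ordered chain is within total variation distance $\varepsilon$ of $\mu_{\D,\K}$ after
\[
CK^{39}N\log^9N+CKN\log(1/\varepsilon)
\]
steps.
\end{thm}
\begin{proof}
If $R=0$, the inequality follows from Lemma~\ref{lm:sparseLSI}. Otherwise, \eqref{eq:R} gives $R\le CK^5\log N$, and so $\Theta\le CK^{28}\log^5N$. By \eqref{eq:R} and \eqref{eq:pair},
\[
\sum_{u<R}\Ent_{\{u,u+1\}}g^2\le CM\log N\,\ip g{Lg}.
\]
Insert this bound and Lemma~\ref{lm:plus} into Proposition~\ref{prop:defect}. By homogeneity, every real function $g$ satisfies
\[
\Ent g^2\le CK^{34}\log^8N\,\ip g{Lg}+CK^{38}\log^8N\,\|g\|^2.
\]
Apply this to $g-\E g$. Then (F5) and Theorem~\ref{thm:rel} give the log-Sobolev inequality. The mixing bound follows from (F6), Lemma~\ref{lm:basic}, Theorem~\ref{thm:rel} and $|\Omega|\le N!$.
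\end{proof}

Neither theorem can be improved by more than logarithmic factors when $K$ is fixed. Take all degrees equal to $1$ and all edge sizes equal to $2$, and consider any chain that changes at most two edges per step. After $t$ steps, at least $m-2t$ initial edges survive, whereas a uniform perfect matching contains at most one of them on average. The mixing time is therefore $\Omega(m)$. If the chain is reversible with respect to $\pi$, then the $m$ indicators of $\Delta_e\subseteq\{1,\dots,m\}$ have variances bounded below for $m\ge2$, and their Dirichlet forms sum to at most $1$. The relaxation time is therefore $\Omega(m)$ as well.

\subsection{Connections to Random Bipartite Graphs}
The space $\Omega$ is also the space of simple bipartite graphs with degrees $\D$ and $\K$, and the two sides play symmetric roles. Theorem~\ref{thm:mix} and Lemma~\ref{lm:basic} give the following.

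\begin{cor}
Fix a bipartite graph with $N$ edges and no isolated vertices, in which all degrees on one side are at most $K$. A graph with the same degrees can be sampled within total variation distance $\varepsilon\le1/2$ of uniform in expected time
\[
O\big(K^{40}N\log^9N+K^2N\log(1/\varepsilon)\big),
\]
whatever the degrees on the other side.
\end{cor}

\section{Discussion}\label{sec:disc}

The stub-labeled configuration model can be sampled in near-linear time for every degree sequence, as long as the edges have at most polylogarithmic size. For bounded edge sizes, the relaxation time falls from the quadratic bound of \cite{FQW} to linear, and the mixing bound falls from cubic to near-linear. Proposition~\ref{prop:slow} shows that this requires a change in how reshuffles are selected. The selection rule used here has no tuning parameters. The division into heavy and light nodes appears only in the analysis.

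Our results have three limitations. First, the exponents in Theorem~\ref{thm:mix} are too large to give a practical stopping rule. We expect that $O_K(N\log N)$ steps suffice, but have not proved this. Second, the bounds depend polynomially on $K$, and so do not give near-linear time when both margins are large. Third, we have treated only the stub-labeled model. The vertex-labeled model of \cite{Cho} weights parallel edges differently, and both Lemma~\ref{lm:block} and Lemma~\ref{lm:plus} rely on the absence of these weights.

\begin{thebibliography}{99}
\bibitem{AGW} A.~Arman, P.~Gao and N.~Wormald, Fast uniform generation of random graphs with given degree sequences, \emph{Random Structures Algorithms} 59 (2021).
\bibitem{BBV} I.~Bez\'akov\'a, N.~Bhatnagar and E.~Vigoda, Sampling binary contingency tables with a greedy start, \emph{Random Structures Algorithms} 30 (2007).
\bibitem{BCDP} A.-S.~Boudou, P.~Caputo, P.~Dai Pra and G.~Posta, Spectral gap estimates for interacting particle systems via a Bochner-type identity, \emph{J. Funct. Anal.} 232 (2006).
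\bibitem{BH} P.~Br\"and\'en and J.~Huh, Lorentzian polynomials, \emph{Ann. of Math.} 192 (2020).
\bibitem{Cap} P.~Caputo, On the spectral gap of the Kac walk and other binary collision processes, \emph{ALEA} 4 (2008).
\bibitem{CP} P.~Caputo and D.~Parisi, Block factorization of the relative entropy via spatial mixing, \emph{Comm. Math. Phys.} 388 (2021).
\bibitem{CZ} X.~Chen and X.~Zhang, A near-linear time sampler for the Ising model with external field, \emph{Proc. SODA} (2023).
\bibitem{Cho} P.~S.~Chodrow, Configuration models of random hypergraphs, arXiv:1902.09302.
\bibitem{COSW} Y.-B.~Choe, J.~Oxley, A.~Sokal and D.~Wagner, Homogeneous multivariate polynomials with the half-plane property, \emph{Adv. in Appl. Math.} 32 (2004).
\bibitem{CGM} M.~Cryan, H.~Guo and G.~Mousa, Modified log-Sobolev inequalities for strongly log-concave distributions, \emph{Ann. Probab.} 49 (2021).
\bibitem{DSC} P.~Diaconis and L.~Saloff-Coste, Logarithmic Sobolev inequalities for finite Markov chains, \emph{Ann. Appl. Probab.} 6 (1996).
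\bibitem{DS} P.~Diaconis and M.~Shahshahani, Time to reach stationarity in the Bernoulli--Laplace diffusion model, \emph{SIAM J. Math. Anal.} 18 (1987).
\bibitem{FQW} W.~Fu, Q.~Qin and G.~Wang, Spectral gap for the binary fixed-margin swap chain, arXiv:2606.22636.
\bibitem{JSV} M.~Jerrum, A.~Sinclair and E.~Vigoda, A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries, \emph{J. ACM} 51 (2004).
\bibitem{KTV} R.~Kannan, P.~Tetali and S.~Vempala, Simple Markov-chain algorithms for generating bipartite graphs and tournaments, \emph{Random Structures Algorithms} 14 (1999).
\bibitem{LY} S.~L.~Lu and H.-T.~Yau, Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics, \emph{Comm. Math. Phys.} 156 (1993).
\bibitem{McK} B.~D.~McKay, Subgraphs of random graphs with specified degrees, \emph{Congr. Numer.} 33 (1981).
\bibitem{MY} T.~Miao and Y.~Yin, Sampling matchings in near-linear time, arXiv:2609.21936.
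\bibitem{Rob} S.~J.~Robertson, Mixing times of switch chains via high-dimensional expansion, arXiv:2610.09506.
\bibitem{Rot} O.~S.~Rothaus, Analytic inequalities, isoperimetric inequalities and logarithmic Sobolev inequalities, \emph{J. Funct. Anal.} 64 (1985).
\bibitem{Rys} H.~J.~Ryser, Combinatorial properties of matrices of zeros and ones, \emph{Canad. J. Math.} 9 (1957).
\bibitem{STY} J.~Salez, K.~Tikhomirov and P.~Youssef, Upgrading MLSI to LSI for reversible Markov chains, arXiv:2212.06028.
\bibitem{SY} J.~Salez and P.~Youssef, Intrinsic regularity in the discrete log-Sobolev inequality, arXiv:2503.02793.
\bibitem{Exp} Sampling from the hypergraph configuration model, arXiv:2612.22473.
\bibitem{Str} G.~Strona, D.~Nappo, F.~Boccacci, S.~Fattorini and J.~San-Miguel-Ayanz, A fast and unbiased procedure to randomize ecological binary matrices with fixed row and column totals, \emph{Nature Commun.} 5 (2014).
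\bibitem{TY} K.~Tikhomirov and P.~Youssef, Regularized modified log-Sobolev inequalities and comparison of Markov chains, arXiv:2206.12477.
\end{thebibliography}
\end{document}
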